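# On the Uniform Generalization Gap under Marton Couplings: VC Dimension Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Marton couplings give concentration for dependent data in which each observation has bounded total influence on the future. They require no mixing in time and are a common assumption in the analysis of next-token prediction. However, concentration controls one hypothesis at a time, and it has not been known whether these couplings imply uniform convergence over classes of finite VC dimension. We prove that they do. More generally, a martingale of probability measures whose squared total-variation increments sum to $\sigma^2$ moves by $O(\sigma\sqrt{d\log(e/(d\sigma^2))})$, uniformly over any class of VC dimension $d$. For every bounded real-valued class, it obeys the Rademacher bound for $\sigma^{-2}$ independent observations, up to logarithms. The proof builds a nearly concave potential from a rate-distortion problem. The VC bound for martingales is sharp: when each of $n$ observations moves the forecast of the empirical measure by at most $2/n$, the worst-case gap of a nontrivial binary class has order $n^{-1/2}$, $\sqrt{\log n/n}$ or $1$, according to its Littlestone and VC dimensions.

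## 1. Introduction

For independent data, finite VC dimension guarantees that training and population errors are close for all hypotheses at once. The guarantee therefore covers every learning algorithm that selects from the class. The usual extension to dependent data cuts a trajectory into blocks and treats distant blocks as independent. This requires the process to forget its past.

Autoregressive data need not forget. A token may be copied or transformed after an arbitrarily long delay, even when its total effect on the rest of the sequence is small. Marton couplings describe this situation. Their mixing matrix $\Gamma$ bounds the probability that changing observation $i$ changes a later observation $j$. Every fixed bounded empirical average then concentrates at scale $\|\Gamma\mathbf 1\|_2/n$ (Paulin, 2015).

This leaves a basic question: *does a Marton coupling imply uniform convergence over every VC class?* Blocking is unavailable without mixing. Exchanging observations with a ghost sample changes the joint law. Martingale symmetrization leads to the Littlestone dimension, which is infinite even for thresholds. The analogous question under Dobrushin's condition was left by Dagan et al. (2019) and recently answered in arXiv:2612.24970. That condition constrains each observation given all the others, including later ones. To our knowledge, the question for Marton couplings has remained open.

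We answer it using the lossy viewpoint of Kavian et al. (2026a). To analyze federated learning from Markovian data, they replace the learned model by a compressed surrogate, apply concentration to the surrogate, and pay separately for rate and distortion. We compress an entire class in this way. The main difficulty is that distortion must be measured under a distribution that changes as the data are revealed.

For a binary loss class of VC dimension $d\le n$, the resulting bound is

$$
\sup_{f\in\mathcal F}|\operatorname{gen}(f)|\le C\,\frac{\|\Gamma\mathbf 1\|_2}{n}\sqrt{d\log\frac{en}{d}+\log\frac1\delta}
$$

with probability at least $1-\delta$. The paper establishes the following.

- *Only the forecast matters.* It suffices that the conditional expectation of the empirical measure move slowly in total variation. No stationarity, mixing or density bound is needed.
- *Classical complexities suffice.* Every bounded class obeys its worst-case Rademacher bound, up to a squared logarithm.
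- *There are exactly three rates.* Under the forecast condition, the rate is $n^{-1/2}$ for Littlestone classes and $\sqrt{\log n/n}$ for all other VC classes. For the remaining binary classes, the gap does not vanish.

## 2. Related Prior Art

Concentration through couplings was developed by Marton (1996), Samson (2000), Kontorovich and Ramanan (2008), Paulin (2015), and Kontorovich and Raginsky (2017). These inequalities show that the supremum of an empirical process is near its mean, but do not bound that mean. Zekri et al. (2024) and Kavian et al. (2026a,b) apply them to next-token prediction. The rate-distortion approach to generalization goes back to Sefidgaran et al. (2022).

Uniform laws are known under other hypotheses. Blocking handles $\beta$-mixing processes (Yu, 1994; Mohri and Rostamizadeh, 2009). Ergodicity gives convergence over VC classes without a rate (Adams and Nobel, 2010). Under Dobrushin's condition, arXiv:2612.24970 obtains sharp rates. We claim no improvement within those settings. A union bound handles classes with small bracketing numbers, but VC dimension gives no distribution-free bound on those numbers.

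Rakhlin, Sridharan and Tewari (2015) characterize martingale uniform laws by sequential complexities, and Alon et al. (2021) obtain the optimal dependence on Littlestone dimension. These results concern martingales of *signed* measures. We show that nonnegativity changes the answer. VC dimension also suffices against smoothed adversaries (Haghtalab, Roughgarden and Shetty, 2021), whose distributions have bounded density with respect to a fixed measure. Our measures may become singular to their starting point.

Several ingredients of the proof are established ones. Bounding a martingale by a smooth potential is classical (Pisier, 1975). We use chaining with truncation (Dudley, 1967; Ossiander, 1987) and a margin symmetrization argument (Bartlett, 1998). Dagan and Feldman (2020) combine covers built on a random subsample with exponential weights to obtain stable learners. The new step is to optimize the cover *inside* the potential, with a penalty for distortion, so that the cover can follow a moving measure at second-order cost.

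## 3. Notation and Problem Setup

### 3.1 Notation

Let $\mathcal Z$ be a standard Borel space. We write $\nu f=\int f\,d\nu$ and $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$. Thus $|(p-q)g|\le \operatorname{osc}(g)\,\mathrm{TV}(p,q)$, where $\operatorname{osc}(g)=\sup g-\inf g$. The letters $c,C$ denote positive universal constants.

The loss class $\mathcal F$ is a nonempty set of measurable functions $\mathcal Z\to[0,1]$. We take it to be countable to avoid measurability issues. Put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|$.

Let $N(\varepsilon,m)$ be the least $N$ such that, on any $m$ points, some $N$ members of $\mathcal F$ approximate every member within $\varepsilon$ in the maximum norm. The worst-case Rademacher complexity is

$$
\mathfrak R_m=\sup_{z_1,\dots,z_m}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\xi_if(z_i)\Big|,
$$

where the $\xi_i$ are independent uniform signs.

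For a binary class, the Littlestone dimension $\operatorname{Ldim}(\mathcal F)$ is the largest depth of a complete binary tree of points such that the labels along each branch are realized by some $f\in\mathcal F$.

### 3.2 Data Generation Process

Let $Z_1,\dots,Z_n$ have an arbitrary joint law, and let $P_n=\frac1n\sum_i\delta_{Z_i}$. Consider a filtration $\mathcal G_0\subset\dots\subset\mathcal G_T$, where $\mathcal G_0$ is trivial and $\mathcal G_T$ determines the sample. The *forecast* at time $t$ is

$$
M_t=\mathbb E[P_n\mid\mathcal G_t]=\frac1n\sum_{i=1}^n\operatorname{Law}(Z_i\mid\mathcal G_t).
$$

It is a martingale of probability measures: $M_t(A)$ is a martingale for every measurable set $A$.

**Definition 1 (Variation).** A martingale of probability measures with deterministic $M_0$ has *variation at most* $\sigma>0$ if

$$
\sum_{t=1}^T\mathbb E\,\mathrm{TV}(M_t,M_{t-1})^2\le\sigma^2 .
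$$

It has *sure variation at most* $\sigma$ if $\mathrm{TV}(M_t,M_{t-1})\le c_t$ almost surely, for constants with $\sum_tc_t^2\le\sigma^2$.

Independent data have sure variation at most $n^{-1/2}$.

**Definition 2 (Marton coupling).** Let $\Gamma$ be upper triangular with unit diagonal. A sequence $X_1,\dots,X_n$ has a Marton coupling with matrix $\Gamma$ if the following holds. For any two admissible histories of length $i$ that differ only at position $i$, the two conditional laws of the sequence can be coupled so that $\mathbb P(X_j\ne X'_j)\le\Gamma_{ij}$ for all $j$.

### 3.3 Generalization Gap

The population risk of a hypothesis with loss function $f$ is $\bar Pf$, where $\bar P=\mathbb EP_n$. Its generalization gap is $\operatorname{gen}(f)=\bar Pf-P_nf$. Since $M_0=\bar P$ and $M_T=P_n$,

$$
\sup_{f\in\mathcal F}|\operatorname{gen}(f)|=\|M_T-M_0\|_{\mathcal F}.
$$

The excess risk of empirical risk minimization is at most twice this quantity.

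## 4. Bounds on the Generalization Gap

### 4.1 Lossy Bound for Martingales of Probability Measures

With $m=\lceil\sigma^{-2}\rceil$, define

$$
\mathcal E(\sigma)=\inf_{J\ge0}\Big\{6\cdot2^{-J}+700\,\sigma\sum_{j=1}^J2^{-j}\sqrt{\log\big(2N(2^{-j},m)\big)}\Big\}.
$$

**Theorem 1.** *If a martingale of probability measures has variation at most $\sigma$, then*

$$
\mathbb E\|M_T-M_0\|_{\mathcal F}\le\mathcal E(\sigma).
$$

*If it has sure variation at most $\sigma$, then with probability at least $1-\delta$,*

$$
\max_{t\le T}\|M_t-M_0\|_{\mathcal F}\le\mathcal E(\sigma)+94\,\sigma\sqrt{\log(1/\delta)}.
$$

Appendix B contains the full proof. The idea is easiest to see for binary classes.

*Proof sketch.* For a probability measure $p$, draw $k$ independent auxiliary points $W$ from $(p+M_0)/2$. The distortion $D(\mathcal C,W)$ of a finite codebook $\mathcal C\subset\mathcal F$ is the largest fraction of these points on which a member of $\mathcal F$ differs from its nearest codeword. Set

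$$
V(p)=\mathbb E_W\inf_{\mathcal C}\Big\{\frac1k\log\sum_{g\in\mathcal C}2\cosh\big(k(p-M_0)g\big)+4D(\mathcal C,W)\Big\}.
$$

At $p=M_0$, the infimum is a rate-distortion Lagrangian, of order at most $(d/k)\log(ek/d)$. For every $p$, the potential dominates $\|p-M_0\|_{\mathcal F}$ up to the same error, because the auxiliary points are independent.

Changing one auxiliary point changes the infimum by at most $4/k$, even if the best codebook changes completely. Moreover, the law of each point is affine in $p$. It follows that a mean-zero step of size $\theta$ raises the expected potential by only $O(k\theta^2)$. Summing over steps gives a bound of order $(d/k)\log(ek/d)+k\sigma^2$, which we optimize over $k$. For real-valued classes, we nest this construction over dyadic scales.

The bound does not depend on the number of steps or on the size of $\mathcal Z$. Its covering numbers are the ordinary ones, taken on fixed point sets, so standard estimates apply.

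**Corollary 2.** *Let $\sigma\le1$ and $m=\lceil\sigma^{-2}\rceil$.*

*(a) If $\mathcal F$ is binary with VC dimension at most $d$, where $1\le d\le\sigma^{-2}$, then*
$$\mathcal E(\sigma)\le C\sigma\sqrt{d\log\frac{e}{d\sigma^2}}.$$

*(b) For every $\mathcal F$,*
$$\mathcal E(\sigma)\le C\log^2(2m)\,\big(\mathfrak R_m+m^{-1/2}\big).$$

### 4.2 Bound under Marton Couplings

To include next-token prediction, we let each example contain a token and its $\rho$ predecessors. The case $\rho=0$ answers the question of Section 1.

**Corollary 3.** *Let $X_1,\dots,X_n$ have a Marton coupling with matrix $\Gamma$. Let $Z_t=(X_{t-\rho},\dots,X_t)$, with a fixed padding symbol at nonpositive times. Then the forecast has sure variation at most $(\rho+1)\|\Gamma\mathbf 1\|_2/n$.*

*In particular, let $\mathcal F$ be binary with VC dimension at most $d$, where $1\le d\le n$. With probability at least $1-\delta$,*

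$$
\sup_{f\in\mathcal F}|\operatorname{gen}(f)|\le C(\rho+1)\frac{\|\Gamma\mathbf 1\|_2}{n}\sqrt{d\log\frac{en}d+\log\frac1\delta}.
$$

Both corollaries are proved in Appendix C.

## 5. Optimal Rates for Binary Classes

Consider samples $Z_1,\dots,Z_n$ with a common marginal whose forecast, in the natural filtration, satisfies $\mathrm{TV}(M_t,M_{t-1})\le2/n$ for all $t$. This allows each observation twice the influence it can have in an independent sample. Let $\Delta_n(\mathcal F)$ be the supremum of $\mathbb E\|P_n-\bar P\|_{\mathcal F}$ over these samples.

**Theorem 4.** *Let $\mathcal F$ be a binary class with a nonconstant member and VC dimension $d$. For all sufficiently large $n$:*

*(i) if $L=\operatorname{Ldim}(\mathcal F)<\infty$, then $c\sqrt{(1+L)/n}\le\Delta_n(\mathcal F)\le C\sqrt{(1+L)/n}$;*

*(ii) if $d<\infty=\operatorname{Ldim}(\mathcal F)$, then $c\sqrt{\log n/n}\le\Delta_n(\mathcal F)\le C\sqrt{d\log n/n}$;*

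*(iii) if $d=\infty$, then $\Delta_n(\mathcal F)\ge1/2$.*

*Moreover, for each $d\ge1$, some class of VC dimension $d$ satisfies $\Delta_n(\mathcal F)\ge c\sqrt{d\log(n/d)/n}$ whenever $n\ge Cd$.*

The proof is in Appendix D.

*Proof sketch.* For the main lower bound, the first part of the sample selects a branch of a Littlestone tree of depth $L$, using one random walk per level. The remaining observations have their probabilities shifted at the $L$ points of that branch, each by about $1/\sqrt{nL}$. A single hypothesis agrees with all the shifts. The probabilities must stay nonnegative, which permits a depth of order $\log n$.

**Remark.** Theorem 4 shows that Corollary 2(a) is sharp. We do not claim that its hard process has a Marton coupling with bounded row sums. Within that smaller family, independent data show that Corollary 3 with $\rho=0$ is optimal up to a factor $\sqrt{\log(en/d)}$. We do not determine whether this factor is needed there.

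## 6. Application

### 6.1 Effect of long-range dependence

Suppose that a generator has next-token kernels satisfying

$$
\mathrm{TV}\big(p_t(\cdot\mid x),p_t(\cdot\mid x')\big)\le\sum_{s<t}a_{st}\mathbf 1\{x_s\ne x'_s\},\qquad \max_s\sum_{t>s}a_{st}\le\alpha<1 .
$$

Couple the two continuations maximally at each step, as in Kontorovich and Raginsky (2017). This gives a Marton coupling with $\Gamma=\sum_{r\ge0}A^r$, where $A=(a_{st})$. Its row sums are at most $1/(1-\alpha)$, so Corollary 3 gives a uniform gap of order

$$
\frac{\rho+1}{1-\alpha}\sqrt{\frac{d\log(en/d)}n}.
$$

The coefficients need not decay with the lag $t-s$. The tokens may be continuous, and the loss may be discontinuous in the model parameters.

### 6.2 Effect of training on self-generated data

Suppose that a predictive distribution $M_n$ is updated for $t>n$ by

$$
M_t=(1-a_t)M_{t-1}+a_tK_t,\qquad 0\le a_t\le 2/t,
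$$

where $a_t$ is deterministic and $K_t$ is a random probability measure with conditional mean $M_{t-1}$. The copula updates used for martingale posteriors have this form (Fong, Holmes and Walker, 2023).

Given $M_n$, the sure variation is at most $2/\sqrt n$ over every horizon. For a VC class with $n\ge4d$, Theorem 1 therefore gives, with probability at least $1-\delta$,

$$
\sup_{t\ge n}\|M_t-M_n\|_{\mathcal F}\le C\sqrt{\frac{d\log(en/d)+\log(1/\delta)}n}.
$$

### 6.3 Effect of weakening the hypotheses

*Nonnegativity is needed.* Follow uniform signs $s_1,\dots,s_L$ down a Littlestone tree for thresholds, visiting $x_1,\dots,x_L$. The signed martingale $\nu_t=L^{-1}\sum_{\ell\le t}s_\ell\delta_{x_\ell}$ has total variation norm at most $1$, and its squared increments sum to $1/L$. Nevertheless, $\mathbb E\|\nu_L\|_{\mathcal F}\ge1/2$.

*Concentration of each hypothesis is not enough.* Let $Z_1,\dots,Z_n$ be a uniformly random descending path in a binary tree of depth $n$. Let $\mathcal F$ consist of the indicators of root-to-leaf paths, a class of VC dimension $1$. A fixed path shares fewer than one future vertex with the sample in conditional expectation. Hence $\bar Pf\le1/n$ and $|(M_t-M_{t-1})f|\le1/n$ for every $f$. Yet the sampled path has empirical mean $1$. Total variation therefore cannot be replaced by $\|\cdot\|_{\mathcal F}$ in Definition 1.

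# Appendices

Appendix A proves three auxiliary lemmas. Appendix B proves Theorem 1, Appendix C proves its corollaries, and Appendix D proves Theorem 4.

## A. On Nearly Concave Functions of a Measure

Fix a probability measure $p_0$, and write $\mu_p=(p+p_0)/2$.

Call a bounded measurable function $V$ of a probability measure *$(L,A)$-regular* if both of the following hold:

- $|V(q)-V(p)|\le L\,\mathrm{TV}(q,p)$ for all $p,q$;
- $\mathbb EV(q)\le V(p)+A\,\mathbb E\,\mathrm{TV}(q,p)^2$ for every random probability measure $q$ with mean $p$.

The parameters add under sums. A countable infimum of nonnegative $(L,A)$-regular functions is $(L,A)$-regular, because $\mathbb E\inf\le\inf\mathbb E$.

In the next two proofs, $\theta=\mathrm{TV}(q,p)$.

**Lemma 5.** *Let $G$ be a finite list of measurable functions of oscillation at most $a$, and let $\lambda>0$. Then*
$$S(p)=\lambda^{-1}\log\sum_{g\in G}e^{\lambda(p-p_0)g}$$
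*is $(a,\lambda a^2/2)$-regular.*

*Proof.* Let $\varphi(s)=S(p+s(q-p))$. Then $\varphi'(s)$ is a weighted mean of the numbers $(q-p)g$, and $\varphi''(s)$ is $\lambda$ times their weighted variance. These numbers lie in $[-a\theta,a\theta]$, so $|\varphi'|\le a\theta$ and $\varphi''\le\lambda a^2\theta^2$. The weights at $s=0$ do not depend on $q$, so $\mathbb E\varphi'(0)=0$. Taylor's formula gives the claim. ∎

**Lemma 6.** *Let $U(w,p)$, with $w\in\mathcal Z^k$, be bounded and jointly measurable. Suppose that each $U(w,\cdot)$ is $(L,A)$-regular, and that changing one coordinate of $w$ changes $U$ by at most $b$. Then*
$$V(p)=\int U(w,p)\,\mu_p^{\otimes k}(dw)$$
*is $(L+kb/2,\ A+kL+k^2b/4)$-regular.*

*Proof.* We have $\mathrm{TV}(\mu_q,\mu_p)=\theta/2$. Replacing $U(\cdot,q)$ by $U(\cdot,p)$ costs at most $L\theta$. Replacing the $k$ factors of the product measure one at a time costs at most $kb\theta/2$. This proves the Lipschitz bound.

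For the second property, write $V(q)-V(p)=\mathrm I+\mathrm{II}+\mathrm{III}$, where

$$
\begin{aligned}
\mathrm I&=\int[U(w,q)-U(w,p)]\,d\mu_p^{\otimes k},\\
\mathrm{II}&=\int[U(w,q)-U(w,p)]\,d(\mu_q^{\otimes k}-\mu_p^{\otimes k}),\\
\mathrm{III}&=\int U(w,p)\,d(\mu_q^{\otimes k}-\mu_p^{\otimes k}).
\end{aligned}
$$

*Bounding I.* Regularity and Fubini's theorem give $\mathbb E\,\mathrm I\le A\,\mathbb E\theta^2$.

*Bounding II.* The integrand has oscillation at most $2L\theta$. The two product measures are within $k\theta/2$ in total variation. Hence $\mathrm{II}\le kL\theta^2$.

*Bounding III.* Put $\eta=\mu_q-\mu_p$ and $\psi(s)=\int U(w,p)\,d(\mu_p+s\eta)^{\otimes k}$, so that $\mathrm{III}=\psi(1)-\psi(0)$. The derivative $\psi'(0)$ is the integral against $\eta$ of a bounded function that does not depend on $q$. Thus $\mathbb E\psi'(0)=0$.

Write $\eta=(\theta/2)(\eta_1-\eta_2)$ with probability measures $\eta_1,\eta_2$. For $s\in[0,1]$, the measure $\mu_p+s\eta$ is also a probability measure. Therefore $\psi''(s)$ is a sum of $k(k-1)$ terms, each equal to $(\theta/2)^2$ times an average of mixed differences of $U$ in two coordinates. Such a difference has absolute value at most $2b$. Hence $|\psi''|\le k^2b\theta^2/2$, and $\mathbb E\,\mathrm{III}\le(k^2b/4)\,\mathbb E\theta^2$. ∎

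For $w\in\mathcal Z^k$, define

$$
e_w^\varepsilon(f,g)=\frac1k\#\{i:|f(w_i)-g(w_i)|>\varepsilon\}.
$$

**Lemma 7.** *Fix $f\in\mathcal F$ and a probability measure $\mu$. If $W\sim\mu^{\otimes k}$, then*

$$
\mathbb E\sup_{g\in\mathcal F}\big\{\mu(|f-g|>3\varepsilon)-2e_W^\varepsilon(f,g)\big\}\le\frac{3\log N(\varepsilon,2k)}k .
$$

*Proof.* Let $W'$ be an independent copy of $W$. By Jensen's inequality, the left side is at most

$$
\mathbb E\sup_g\{e_{W'}^{3\varepsilon}(f,g)-2e_W^\varepsilon(f,g)\}.
$$

Swap each pair $(W_i,W'_i)$ independently with probability $1/2$. This preserves the joint law. Condition on the $2k$ points before the swaps, and fix an $\varepsilon$-cover $\mathcal C$ on them of size at most $N(\varepsilon,2k)$.

For $h\in\mathcal C$, put $u_h=\mathbf 1\{|f-h|>2\varepsilon\}$. If $h$ approximates $g$, then at all $2k$ points,

$$
\mathbf 1\{|f-g|>3\varepsilon\}\le u_h\le\mathbf 1\{|f-g|>\varepsilon\}.
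$$

The supremum is therefore at most $k^{-1}\max_hY_h$, where $Y_h=\sum_i[u_h(W'_i)-2u_h(W_i)]$.

Under the swaps, the summands of $Y_h$ are independent. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, we have $\mathbb Ee^{Y_h/3}\le1$. Consequently,

$$
\mathbb E\max_hY_h\le3\log\sum_h\mathbb Ee^{Y_h/3}\le3\log|\mathcal C|.\qquad∎
$$

## B. Proof of Theorem 1

Set $p_0=M_0$ and $\varepsilon_j=2^{-j}$. For $j\ge1$, put $N_j=N(\varepsilon_j,m)$ and $h_j=\log(2N_j)$. Both sequences are nondecreasing. It suffices to prove the bounds for each fixed $J$.

**Choice of parameters.** We may assume that $\sigma\sqrt{h_j}\le1/4$ for all $j\le J$. Indeed, if $j$ is the first index violating this, then

$$
6\varepsilon_{j-1}=12\varepsilon_j\le48\sigma\varepsilon_j\sqrt{h_j},
$$

so the bound for $j-1$ implies the bound for $J$. The case $J=0$ is trivial.

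Let $k_j=\lceil\sqrt{h_j}/\sigma\rceil$. Since $\sqrt{h_j}/\sigma\ge4h_j>1$,

$$
\frac{\sqrt{h_j}}\sigma\le k_j\le\frac{2\sqrt{h_j}}\sigma,\qquad 2k_j\le\sigma^{-2}\le m. \tag{1}
$$

**The potential.** A level-$j$ codebook is a nonempty subset of $\mathcal F$ of size at most $N_j$. There are countably many such sets. The only level-$0$ codebook is $\{0\}$.

Let $[u]_j$ denote $u$ clipped to $[-9\varepsilon_j,9\varepsilon_j]$. For codebooks $\mathcal C'$ and $\mathcal C$ of levels $j-1$ and $j$, and for $w\in\mathcal Z^{k_j}$, define

$$
S_j(p;\mathcal C',\mathcal C)=\frac{\varepsilon_j}{k_j}\log\sum_{g'\in\mathcal C'}\sum_{g\in\mathcal C}\sum_{s=\pm1}\exp\Big(\frac{sk_j}{\varepsilon_j}(p-p_0)[g-g']_j\Big),
$$

$$
D_j(\mathcal C,w)=\sup_{f\in\mathcal F}\min_{g\in\mathcal C}e_w^{\varepsilon_j}(f,g).
$$

Starting from $V_{J+1}=0$, define backwards

$$
V_j(p;\mathcal C')=\int\inf_{\mathcal C}\Big\{S_j(p;\mathcal C',\mathcal C)+96\varepsilon_jD_j(\mathcal C,w)+V_{j+1}(p;\mathcal C)\Big\}\,\mu_p^{\otimes k_j}(dw), \tag{2}
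$$

where $\mathcal C$ ranges over level-$j$ codebooks. All these functions are nonnegative, bounded and measurable. Put $V(p)=V_1(p;\{0\})$.

**Step 1: regularity.** We show by backward induction that every $V_j(\cdot\,;\mathcal C')$ is $(132\varepsilon_j,A_j)$-regular, where

$$
A_j=270\sum_{i=j}^J\varepsilon_ik_i .
$$

This holds for $j=J+1$. By Lemma 5, $S_j$ is $(18\varepsilon_j,162\varepsilon_jk_j)$-regular. By induction, $V_{j+1}$ is $(66\varepsilon_j,A_{j+1})$-regular. The distortion does not depend on $p$. Hence the integrand of (2) is $(84\varepsilon_j,\ A_{j+1}+162\varepsilon_jk_j)$-regular for each $w$.

Only $D_j$ depends on $w$, and changing one coordinate changes it by at most $1/k_j$. Lemma 6 thus applies with $b=96\varepsilon_j/k_j$. It gives the parameters

$$
(84+48)\varepsilon_j=132\varepsilon_j,\qquad A_{j+1}+(162+84+24)\varepsilon_jk_j=A_j .
$$

This completes the induction. In particular, $V$ is $(66,A_1)$-regular.

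**Step 2: the initial value.** At $p=p_0$,

$$
S_j=\frac{\varepsilon_j}{k_j}\log(2|\mathcal C'||\mathcal C|)\le\frac{2\varepsilon_jh_j}{k_j}.
$$

Since $k_j\le m$, each $w$ admits a level-$j$ codebook with $D_j(\mathcal C,w)=0$. Backward induction in (2) gives

$$
V(p_0)\le2\sum_{j=1}^J\frac{\varepsilon_jh_j}{k_j}. \tag{3}
$$

**Step 3: the potential dominates the gap.** Fix $p$ and $f\in\mathcal F$, and write $\nu=p-p_0$. Define the cost of a link from $g'$ to $g$ at level $j$ by

$$
\kappa_j(g',g)=\big|\nu[g-g']_j\big|+48\varepsilon_j\,\mu_p(|f-g|>3\varepsilon_j).
$$

We first show that, for $g_0=0$ and any $g_1,\dots,g_J\in\mathcal F$,

$$
|\nu f|\le6\varepsilon_J+\sum_{j=1}^J\kappa_j(g_{j-1},g_j). \tag{4}
$$

Let $\hat f=\sum_{j=1}^J[g_j-g_{j-1}]_j$. At a given point, call level $j$ *bad* if $|f-g_j|>3\varepsilon_j$. Level $0$ is never bad. If neither level $j-1$ nor level $j$ is bad, then $|g_j-g_{j-1}|\le9\varepsilon_j$, so link $j$ is not clipped.

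If no level is bad, then $|f-\hat f|\le3\varepsilon_J$. If $j$ is the first bad level, the first $j-1$ links sum to $g_{j-1}$, and

$$
|f-\hat f|\le3\varepsilon_{j-1}+\sum_{i\ge j}9\varepsilon_i\le24\varepsilon_j.
$$

Therefore, at every point,

$$
|f-\hat f|\le3\varepsilon_J+\sum_{j=1}^J24\varepsilon_j\mathbf 1\{|f-g_j|>3\varepsilon_j\}.
$$

Since $|\nu|\le p+p_0=2\mu_p$, inequality (4) follows.

Now let $B_j(g')$ be the infimum of $\sum_{i=j}^J\kappa_i(g_{i-1},g_i)$ over $g_j,\dots,g_J\in\mathcal F$, with $g_{j-1}=g'$. Set $B_{J+1}=0$. We claim that

$$
V_j(p;\mathcal C')\ge B_j(g')-144\sum_{i=j}^J\frac{\varepsilon_ih_i}{k_i}\qquad\text{for every }g'\in\mathcal C'. \tag{5}
$$

This holds for $j=J+1$. Assume it for $j+1$. Let $R_j(w)$ be the supremum in Lemma 7, with $\mu=\mu_p$, $\varepsilon=\varepsilon_j$ and $k=k_j$.

For any $w$ and $\mathcal C$, choose $g\in\mathcal C$ with $e_w^{\varepsilon_j}(f,g)\le D_j(\mathcal C,w)$. Then

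$$
S_j(p;\mathcal C',\mathcal C)\ge\big|\nu[g-g']_j\big|,\qquad 2D_j(\mathcal C,w)\ge\mu_p(|f-g|>3\varepsilon_j)-R_j(w).
$$

Also $\kappa_j(g',g)+B_{j+1}(g)\ge B_j(g')$. By the induction hypothesis, the expression in braces in (2) is at least

$$
B_j(g')-48\varepsilon_jR_j(w)-144\sum_{i=j+1}^J\frac{\varepsilon_ih_i}{k_i}.
$$

This lower bound does not depend on $\mathcal C$. By Lemma 7 and (1), $\int R_j\,d\mu_p^{\otimes k_j}\le3h_j/k_j$. Integration proves (5).

By (4), $B_1(0)\ge|\nu f|-6\varepsilon_J$. Combine this with (3) and (5), and take the supremum over $f$. For every $p$,

$$
\|p-p_0\|_{\mathcal F}\le V(p)-V(p_0)+6\varepsilon_J+146\sum_{j=1}^J\frac{\varepsilon_jh_j}{k_j}. \tag{6}
$$

**Step 4: following the martingale.** Apply regularity to the conditional law of $M_t$ given $\mathcal G_{t-1}$. This yields

$$
\mathbb E[V(M_t)-V(M_{t-1})\mid\mathcal G_{t-1}]\le A_1\,\mathbb E[\mathrm{TV}(M_t,M_{t-1})^2\mid\mathcal G_{t-1}]. \tag{7}
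$$

Summing gives $\mathbb EV(M_T)-V(M_0)\le A_1\sigma^2$. By (1),

$$
A_1\sigma^2+146\sum_j\frac{\varepsilon_jh_j}{k_j}\le(540+146)\,\sigma\sum_j\varepsilon_j\sqrt{h_j}.
$$

Together with (6), this proves the bound in expectation.

Under sure variation, the conditional means in (7) sum to at most $A_1\sigma^2$ over every initial time interval. Each increment of $V(M_t)$ lies in $[-66c_t,66c_t]$. The maximal Azuma–Hoeffding inequality gives

$$
\mathbb P\Big(\max_t\{V(M_t)-V(M_0)\}>A_1\sigma^2+u\Big)\le\exp\Big(-\frac{u^2}{2\cdot66^2\sigma^2}\Big).
$$

Take $u=94\sigma\sqrt{\log(1/\delta)}$ and apply (6) at every time. ∎

## C. Proofs of Corollaries 2 and 3

**Corollary 2(a).** Sauer's lemma gives $N(\varepsilon,m)\le(em/d)^d$ for every $\varepsilon$. Let $J\to\infty$ and use $m\le2\sigma^{-2}$. ∎

**Corollary 2(b).** Let $\operatorname{fat}(\gamma)$ be the fat-shattering dimension at margin $\gamma$. Alon et al. (1997) prove that, for a universal $c_0\in(0,1)$ and all $\varepsilon\le1/2$,

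$$
\log(2N(\varepsilon,m))\le C\big(1+\operatorname{fat}(c_0\varepsilon)\big)\log^2(2m/\varepsilon).
$$

We bound this dimension as in Srebro, Sridharan and Tewari (2010). Suppose that $s\le m$ points are shattered with margin $\gamma$. Repeat each point $\lfloor m/s\rfloor\ge m/(2s)$ times, and fill the remaining positions arbitrarily. Jensen's and Khintchine's inequalities give $m\mathfrak R_m\ge\gamma\sqrt{ms}/2$.

If $\gamma>2\mathfrak R_m$, this excludes $s=m$. Hence

$$
\operatorname{fat}(\gamma)\le4m\mathfrak R_m^2/\gamma^2 .
$$

Put $R=\mathfrak R_m+m^{-1/2}$. Let $J\ge0$ be the largest integer with $c_02^{-J}>2R$, or $0$ if there is none. Then $2^{-J}\le CR$ and $J\le C\log(2m)$. Since $\sigma\le\sqrt{2/m}$, each of the $J$ summands contributes at most $CR\log(2m)$ to $\mathcal E(\sigma)$. ∎

**Corollary 3.** Use the filtration generated by the $X_i$. Couple two histories that differ only at position $i$. Each token occurs in at most $\rho+1$ examples, so

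$$
\sum_{t=1}^n\mathbb P(Z_t\ne Z'_t)\le(\rho+1)\sum_j\Gamma_{ij}.
$$

The corresponding values of $M_i$ are therefore within $c_i=(\rho+1)(\Gamma\mathbf 1)_i/n$ in total variation. The measure $M_{i-1}$ is an average of these values, so $\mathrm{TV}(M_i,M_{i-1})\le c_i$. This proves the first assertion.

For the second, take $\sigma^2=\sum_ic_i^2$. Since $\Gamma$ has unit diagonal, $\sigma^2\ge1/n$, and so $m\le n$. Apply Theorem 1 with $N(\varepsilon,m)\le(en/d)^d$. ∎

## D. Proof of Theorem 4

**Lemma 8.** *Suppose that the restriction of a binary class $\mathcal F$ to some $K$ points has Littlestone dimension at least $L\ge16$. If $16K^2\le nL$, then*
$$\Delta_n(\mathcal F)\ge\frac1{100}\sqrt{\frac Ln}.$$

*Proof.* Fix a shattered tree of depth $L$ on these points. The points on any branch are distinct, so $L\le K$ and $n\ge16L$.

Let $\pi$ give mass $1/2$ to one point $x_*$ and distribute the rest uniformly over the other $K-1$ points. Each point has mass at least $1/(2K)$. Put

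$$
r=\Big\lfloor\sqrt{\frac n{2L}}\Big\rfloor\ge\frac12\sqrt{\frac n{2L}},\qquad n_0=Lr^2\le\frac n2 .
$$

*The process.* Draw $Z_1,\dots,Z_{n_0}$ independently from $\pi$, and split them into $L$ blocks of length $r^2$. The variables $2\cdot\mathbf 1\{Z_t=x_*\}-1$ are uniform signs. In block $\ell$, use them as the steps of a walk started at $0$ and stopped on reaching $\pm r$. Let $b_\ell$ be its value at the end of the block.

Follow the tree by taking label $1$ at level $\ell$ if $b_\ell\ge0$, and label $0$ otherwise. The point $x_\ell$ visited at level $\ell$ depends only on earlier blocks. Define

$$
q=\pi+\frac1n\sum_{\ell=1}^Lb_\ell(\delta_{x_\ell}-\pi).
$$

This measure has total mass $1$. Since $r/n\le1/(4K)$ and $Lr/n\le1/4$, each of the $K$ points has mass at least $\frac3{8K}-\frac1{4K}>0$. Thus $q$ is a probability measure. Conditionally on the first $n_0$ observations, draw the remaining ones independently from $q$.

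*The forecast condition.* Each $b_\ell$ is centered and independent of earlier blocks. Hence $\mathbb Eq=\pi$, and every observation has marginal $\pi$. For $t$ in block $\ell$, optional stopping gives

$$
M_t-M_{t-1}=\frac1n(\delta_{Z_t}-\pi)+\frac{n-n_0}{n^2}\,\zeta_t(\delta_{x_\ell}-\pi),
$$

where $\zeta_t\in\{0,\pm1\}$ is the increment of the stopped walk. For $t>n_0$, the increment is $(\delta_{Z_t}-q)/n$. In both cases, $\mathrm{TV}(M_t,M_{t-1})\le2/n$.

*The gap.* Let $\beta$ be the probability that a walk reaches $\pm r$ within its block. Then $\mathbb Eb_\ell^2\ge\beta r^2$. Also $\mathbb Eb_\ell^2$ equals the expected number of steps taken, which is at least $(1-\beta)r^2$. Hence $\mathbb Eb_\ell^2\ge r^2/2$. Since $|b_\ell|\le r$, we obtain $\mathbb E|b_\ell|\ge r/2$.

Let $f\in\mathcal F$ realize the selected branch. Then

$$
n(q-\pi)f=\frac12\sum_\ell|b_\ell|+\Big(\frac12-\pi f\Big)\sum_\ell b_\ell\ge\frac12\sum_\ell|b_\ell|-\frac12\Big|\sum_\ell b_\ell\Big|.
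$$

Since $\mathbb E|\sum_\ell b_\ell|\le r\sqrt L\le rL/4$, it follows that $\mathbb E\|q-\pi\|_{\mathcal F}\ge Lr/(8n)$.

Finally,

$$
\frac{n-n_0}n(q-\pi)=(M_{n_0}-\pi)-\frac1n\sum_{t\le n_0}(\delta_{Z_t}-\pi).
$$

By Jensen's inequality, each term on the right has expected seminorm at most $\Delta_n(\mathcal F)$. For the first term, compare with the process just constructed. For the second, compare with $n$ independent draws from $\pi$. Therefore $2\Delta_n(\mathcal F)\ge Lr/(16n)$, and the lower bound on $r$ proves the lemma. ∎

**Lower bounds in (i) and (ii).** A tree of depth $L$ uses fewer than $2^L$ points. Lemma 8 therefore applies whenever $16\le L\le\operatorname{Ldim}(\mathcal F)$ and $n\ge4^L$. For (i), take $L=\operatorname{Ldim}(\mathcal F)$. For (ii), take $L=\lfloor\frac12\log_2n\rfloor$.

If $\operatorname{Ldim}(\mathcal F)<16$, use independent uniform draws from two points that some member of $\mathcal F$ separates. Their expected gap is at least $c/\sqrt n$.

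**Upper bound in (ii).** Apply Theorem 1 and Corollary 2(a) with $\sigma=2/\sqrt n$.

**Upper bound in (i).** We use the following known result. For a binary class of Littlestone dimension $L$ and any sequence $Y_t$ adapted to a filtration $\mathcal H_t$,

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{t=1}^n\big(f(Y_t)-\mathbb E[f(Y_t)\mid\mathcal H_{t-1}]\big)\Big|\le C\sqrt{(1+L)n}. \tag{8}
$$

It combines sequential symmetrization (Rakhlin et al., 2015) with the sequential Rademacher bound of Alon et al. (2021).

The positive and negative parts of $\frac n2(M_t-M_{t-1})$ have equal mass, at most $1$. Add the same multiple of $M_0$ to both, to obtain probability measures $\nu_t,\nu'_t$ with

$$
M_t-M_{t-1}=\frac2n(\nu_t-\nu'_t).
$$

These measures have the same conditional mean $\bar\nu_t$ given $\mathcal G_{t-1}$. Draw $Y_t\sim\nu_t$ using fresh randomness, and let $\mathcal H_t$ be generated by $\mathcal G_t$ and $Y_1,\dots,Y_t$. Then $Y_t$ has conditional law $\bar\nu_t$ given $\mathcal H_{t-1}$, and

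$$
\sum_t(\nu_t-\bar\nu_t)=\mathbb E\Big[\sum_t(\delta_{Y_t}-\bar\nu_t)\,\Big|\,\mathcal G_n\Big].
$$

By Jensen's inequality and (8), the left side has expected seminorm at most $C\sqrt{(1+L)n}$. The same holds for $\nu'_t$. The triangle inequality proves the upper bound.

**Part (iii).** Draw independently and uniformly from a shattered set of $2n$ points. Some member of $\mathcal F$ equals $1$ on the sampled points and $0$ on the rest of this set. Its empirical and population means differ by at least $1/2$.

**Sharpness in $d$.** On $\{1,\dots,d\}\times\mathbb N$, consider the functions $(i,x)\mapsto\mathbf 1\{x\le\vartheta_i\}$, with integers $\vartheta_i\ge0$. This class has VC dimension $d$.

Let $\ell=\lfloor\frac12\log_2(n/(16d))\rfloor$. Successive binary searches in the $d$ copies give a shattered tree of depth $L=d\ell$ on $K=d(2^\ell-1)$ points. We have $16K^2\le nd\le nL$, and $L\ge16$, once $n/d$ exceeds a universal constant. Lemma 8 gives $\Delta_n(\mathcal F)\ge c\sqrt{d\log(n/d)/n}$. ∎
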